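# Strongly Connected Frustrated Sigmoid Networks Either Forget or Can Be Programmed by Input Words to Run Every Finite Automaton

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study discrete-time sigmoid networks with fixed weights and an external input that may address every neuron. A network is *frustrated* if some neuron lies on two closed walks of equal length and opposite sign. For every strongly connected frustrated network, we prove that exactly one of two things happens. Either the network forgets its initial state uniformly over all input sequences, or there is a finite input alphabet over which it stably represents every finite automaton. In the second case, each symbol of an $m$-state automaton is coded by an input word of length $O(m^3)$, and cycles of the automaton become attractive periodic orbits. Neither the weights nor the alphabet depend on the automaton. A single critical value of the neural gain separates the two cases, and for fully connected networks frustration is also necessary for this abrupt transition. Finally, we determine all fully connected two-neuron networks that are universal in this sense. We give one for which two input symbols suffice, although without the bound on word length.

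## 1 Introduction

A recurrent network can keep a discrete state for an unlimited time by storing it in an attractive set. Inputs then compute by moving the network from one such set to another.

Casey (1996) showed that robust computation in recurrent networks is organized in this way (see also Maass & Orponen, 1998). With automata as a motivation, Tiňo, Horne and Giles (2001) analyzed the attractive sets produced by a constant input. Working in the space of transfer function derivatives, they related the position and stability of fixed points in two-neuron networks to the signs and sizes of the weights. Behind their analysis lies a broader question: *given the weights, which automata can a network represent on attractive sets?*

For small weights the answer is known. The network forgets its initial state, a behavior called the echo state property (Jaeger, 2001; Buehner & Young, 2006; Yildiz, Jaeger & Kiebel, 2012; Mayer, 2014), and it acts as a machine with finite input memory (Hammer & Tiňo, 2003). When this property fails, one input sequence may have several stable responses (Ceni et al., 2020).

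Results showing that a network can do much more usually rely on the freedom to choose the network:

- *The size grows with the task.* The classical stable encodings of automata use more neurons as the number of states increases (Omlin & Giles, 1996; Carrasco et al., 2000). Random weights with adjustable biases approximate finite-time trajectories, provided the network is wide enough (Williams et al., 2024).
- *The weights are specially designed.* This is the case in simulations of Turing machines by networks of fixed size (Siegelmann & Sontag, 1995; Kilian & Siegelmann, 1996).

In this paper the weights are given, and only the inputs are chosen. We assume that the network is strongly connected and that each neuron can receive its own input. The main result concerns frustrated networks, which account for all but $2^N$ of the $2^{N^2}$ sign patterns of a fully connected $N$-neuron network. We prove that *as soon as such a network ceases to forget, it can stably represent every finite automaton, using code words of polynomial length over one finite alphabet* (Theorem 1 and Corollary 1). There is no intermediate range of gains in which it can hold two states but not three, or count modulo 2 but not modulo 5. To our knowledge, this has not been shown before, even for two neurons.

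Sections 2 and 3 give the definitions. In sections 4 and 5 we construct input words that act as logistic maps on a curve in the state space. In section 6 we show that eight such maps generate all automata. Section 7 treats unfrustrated networks and two-neuron networks.

## 2 Basic definitions

An input-driven system on a state space $\mathcal X\subset\mathbb R^N$ is a family of maps $F_T:\mathcal X\to\mathcal X$ indexed by input vectors $T$, also called *letters*. A *word* is a non-empty sequence $u=T_1\dots T_n$. Its length is $|u|=n$, and it acts by
$$F_u=F_{T_n}\circ\dots\circ F_{T_1}.$$
A point of period $p$ of a map $F$ is *attractive* if all eigenvalues of $DF^p$ at that point lie inside the unit circle.

Let $U_1,\dots,U_m\subset\mathcal X$ be disjoint closed Euclidean balls with centers $q_j$ and radii $r_j$. A word $u$ *represents* a map $\varphi:\{1,\dots,m\}\to\{1,\dots,m\}$ on these balls if, for all $j$ and all $x\in U_j$,
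$$|F_u(x)-q_{\varphi(j)}|\le \frac{r_{\varphi(j)}}2, \tag{1}$$
$$\|DF_u(x)\|\le\frac{r_{\varphi(j)}}{2r_j}. \tag{2}$$
Each ball is thus mapped well inside its successor, and errors, measured in units of the current radius, are at least halved. By the contraction principle, each cycle of $\varphi$ gives an attractive periodic orbit of $F_u$ with the same period.

A finite automaton with $m$ states consists of one such map $\varphi$ for each of its symbols. It is *stably represented* if each of these maps is represented by a word, its *code word*, on the same balls. The representation is then correct for strings of unlimited length. The system is *universal over an alphabet* $\mathcal T$ if every finite automaton is stably represented by words with letters in $\mathcal T$.

The system *forgets* if
$$\lim_{n\to\infty}\ \sup_{|u|=n}\operatorname{diam}F_u(\mathcal X)=0. \tag{3}$$
In that case all orbits of each $F_u$ converge to a single fixed point. Every stably represented automaton is then *definite*: its state is determined by a bounded number of the most recent symbols. In particular, a system that forgets is not universal.

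We write $\rho(\cdot)$ for the spectral radius. The letter $K$ denotes constants that may change from line to line, but never depend on $m$ or $\varphi$.

## 3 The model

We consider $N$ neurons with state space $\mathcal X=[-1,1]^N$, a fixed weight matrix $W=(w_{ij})$, and the dynamics
$$F_T(x)=\tanh(Wx+T),\qquad T\in\mathbb R^N, \tag{4}$$
where $\tanh$ acts on each coordinate. An affine change of variables brings networks with transfer function $A/(1+e^{-\mu\ell})+B$ to this form, and multiplies the weights by $A\mu/4$. The network with *neural gain* $\mu>0$ is (4) with $W$ replaced by $\mu W$.

There is a connection from $j$ to $i$ if $w_{ij}\ne0$. The *weight of a walk* is the product of the weights of its connections. Throughout, $W$ is *strongly connected*: for all $i,j$ there is a walk of positive length from $j$ to $i$. It is *fully connected* if all $w_{ij}$ are non-zero.

We call $W$ **frustrated** if there are two closed walks at one neuron that have the same length and weights of opposite signs.

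Let $\mathcal G$ be the set of diagonal matrices with entries in $[0,1]$. This is the closure of the space of transfer function derivatives. A *transfer matrix of length* $n\geq 1$ is a product
$$M=WG_{n-1}W\cdots G_1W,\qquad G_t\in\mathcal G. \tag{5}$$
Its diagonal entries are called *loop gains*. We call $W$ **amplifying** if some loop gain has absolute value greater than one.

## 4 Amplification and cancellation in the space of derivatives

Let $P_j\in\mathcal G$ be the projection onto coordinate $j$. If $M$ and $M'$ are transfer matrices, then so is $M'P_jM$, and
$$(M'P_jM)_{ik}=M'_{ij}M_{jk}. \tag{6}$$
In particular, the weight of any walk from $k$ to $i$ is the $(i,k)$ entry of a transfer matrix of the same length.

We first dispose of networks that are not amplifying. This is the elementary side of the dichotomy. It follows from the standard extremal norm construction (Rota & Strang, 1960), and we include it for completeness.

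**Lemma 1:** *If a strongly connected $W$ is not amplifying, then its transfer matrices are uniformly bounded and the network forgets.*

**Proof:** For each pair $j,k$, fix a walk from $j$ to $k$, with weight $\pi_{kj}\neq0$. By (6), $\pi_{kj}M_{jk}$ is a loop gain, so $|M_{jk}|\le1/|\pi_{kj}|$. Consequently
$$\|\xi\|_*=\sup\{|G_nW\cdots G_1W\xi|:\ n\ge0,\ G_t\in\mathcal G\}$$
is a norm, and $\|GW\xi\|_*\le\|\xi\|_*$ for all $G\in\mathcal G$.

Put $\sigma(t)=\tanh(t/2)/(t/2)$, with $\sigma(0)=1$. For $\xi=x-y$ we have $F_T(x)-F_T(y)=GW\xi$, where $G$ is diagonal and $0\le G_{ii}\le\sigma((W\xi)_i)$. Let $R(\xi)$ be the maximum of $\|GW\xi\|_*$ over all such $G$. The function $R$ is continuous. Since $\sigma(t)<1$ for $t\ne0$, there is $\vartheta<1$, depending only on $\xi$, such that each of these vectors equals $\vartheta G'W\xi$ with $G'\in\mathcal G$. Hence $R(\xi)<\|\xi\|_*$ for $\xi\neq0$.

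The distance between two trajectories therefore never increases. By compactness, while it exceeds a given $\epsilon>0$ it decreases at each step by a fixed positive amount, whatever the input. This proves (3). ∎

Inputs give complete control over the derivatives along one trajectory. Fix $z\in(-1,1)^N$, and choose any states $x^{(1)},\dots,x^{(n-1)}$ in the open cube. Put $x^{(0)}=x^{(n)}=z$. The word $u$ with letters
$$T_t=\operatorname{artanh}x^{(t)}-Wx^{(t-1)}$$
drives the network along this trajectory, so that
$$F_u(z)=z,\qquad DF_u(z)=G_zM. \tag{7}$$
Here $G_z=\operatorname{diag}(1-z_j^2)$, and $M$ is given by (5) with $(G_t)_{jj}=1-(x_j^{(t)})^2$. All derivative values in $(0,1]$ can be prescribed in this way. Moreover, a value in $(0,1)$ corresponds to two activations of opposite signs, and we may choose either.

**Lemma 2:** *Let $W$ be strongly connected, frustrated and amplifying. There are a state $z\in(-1,1)^N$ and a real matrix $J$ with the following properties.*

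1. *$J$ has a simple eigenvalue $\lambda<-1$, and all other eigenvalues are smaller in absolute value. Let $v$ and $\ell$ be corresponding real right and left eigenvectors with $\ell v=1$.*
2. *For each $\epsilon\in(0,1]$, some word $A_\epsilon$ fixes $z$ and has Jacobian $\epsilon J$ there.*
3. *For some $n\ge2$, the function*
$$\Phi(G_1,\dots,G_{n-1})=\ell\,G_zWG_{n-1}W\cdots G_1W\,v$$
*has a zero at which all diagonal entries of the $G_t$ lie in $(0,1)$ and some partial derivative is non-zero.*

**Proof:** Join the two closed walks given by frustration to neuron 1, using the same connecting walks for both. By (6), we obtain transfer matrices $M^+$ and $M^-$ of a common length $n\geq2$ with $M^+_{11}>0>M^-_{11}$.

Next, repeat a loop of gain greater than one in absolute value many times, join it to neuron 1, and attach $M^+$ or $M^-$ to adjust the sign. This gives a transfer matrix $M$ of length at least two with $M_{11}<-1$. By continuity, we may assume that the diagonal entries of all the $G_t$ in $M$ and $M^\pm$ lie in $(0,1)$.

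The matrix $P_1M$ has rank one. Its non-zero eigenvalue is $M_{11}$, with right eigenvector $e_1$ and a left eigenvector $\ell_0$ satisfying $\ell_0e_1=1$. Also $\ell_0P_1M^\pm e_1=M^\pm_{11}$. Choose $z$ with $G_z$ close to $P_1$, and put $J=G_zM$. Simple eigenvalues and their eigenvectors vary continuously, so property 1 holds and $\Phi$ takes both signs. Replacing $G_1$ by $\epsilon G_1$ in $M$ and using (7) gives property 2.

The polynomial $\Phi$ is affine in each variable separately. Pass from a point where it is positive to a point where it is negative, changing one variable at a time. After a small perturbation of the two endpoints, $\Phi$ is non-zero at every corner of this path. On some segment it changes sign, and there it is affine with non-zero slope. This gives property 3. ∎

## 5 Logistic maps in the network state space

In this section $W$ satisfies the assumptions of Lemma 2. The map of any word extends holomorphically to a complex neighborhood of $z$. We work with these extensions, so that uniform estimates will also control derivatives. All holomorphic maps below take real values at real arguments.

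Put $A=A_1$ and $C=A_{\lambda^{-2}}$. At $z$, these words multiply $v$ by $\lambda$ and $\lambda^{-1}$, respectively. Repeating $C$ and then repeating $A$ reduces the state to a single number. The proof adapts the classical linearization arguments of Koenigs and Poincaré (see Milnor, 2006).

**Lemma 3:** *There are $\delta>0$, $\vartheta\in(0,1)$, a complex ball $\Omega_0$ around $z$, and holomorphic maps $\gamma_0:\{|s|<\delta\}\to\mathbb C^N$ and $\psi:\Omega_0\to\mathbb C$, with*
$$\gamma_0(0)=z,\quad\gamma_0'(0)=v,\quad\psi(z)=0,\quad D\psi(z)=\ell,$$
*such that for each real $\kappa\ne0$ there is a word $D_\kappa$ satisfying*
$$F_{C^nD_\kappa A^n}(x)=\gamma_0(\kappa\psi(x))+O(\vartheta^n)\qquad(n\to\infty), \tag{8}$$
*uniformly for $x\in\Omega_0$ with $|\kappa\psi(x)|<\delta$.*

**Proof:** Move $z$ to the origin and put $Q=J/\lambda$. Then $Qv=v$, and the restriction of $Q$ to $\ker\ell$ has spectral radius less than one. Choose a norm $\|\cdot\|'$ on $\ker\ell$ in which this restriction is a strict contraction, and use the norm
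$$\|y\|=\max\{|\ell y|,\ \|y-(\ell y)v\|'\}.$$
In it, $\|Q\|=\|v\|=1$.

- **Contraction.** We have $F_C(y)=\lambda^{-1}Qy+O(\|y\|^2)$. On a small ball $\Omega_0$, induction gives $\|F_C^t(y)\|\le2|\lambda|^{-t}\|y\|$, because $\prod_t(1+K|\lambda|^{-t}\|y\|)\le2$. Thus $y_t=\lambda^tF_C^t(y)$ satisfies
$$y_{t+1}=Qy_t+O(|\lambda|^{-t}\|y\|^2).$$
It follows that $\ell y_t$ converges geometrically to a holomorphic function $\psi(y)=\ell y+O(\|y\|^2)$, and that the component of $y_t$ in $\ker\ell$ tends to zero geometrically. For some $\vartheta\in(|\lambda|^{-1},1)$,
$$F_C^n(y)=\lambda^{-n}\big(\psi(y)v+O(\vartheta^n)\big). \tag{9}$$

- **Expansion.** Put $\Gamma_n(y)=F_A^n(\lambda^{-n}y)$. Near the origin,
$$\|F_A(y)\|\le|\lambda|\,\|y\|(1+K\|y\|),\qquad\|DF_A(y)\|\le|\lambda|(1+K\|y\|).$$
Choose $\delta$ so small that these bounds hold for $\|y\|\le4\delta$ and $\exp(4K\delta/(|\lambda|-1))\le2$. For $\|y\|\le2\delta$ and $t\le n$, induction gives $\|F_A^t(\lambda^{-n}y)\|\le2|\lambda|^{t-n}\|y\|$. The chain rule then gives $\|D\Gamma_n(y)\|\le2$. Since
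$$\Gamma_{n+1}(sv)=\Gamma_n\big(sv+O(|\lambda|^{-n})\big),$$
the maps $s\mapsto\Gamma_n(sv)$ converge on $|s|<\delta$, at rate $O(|\lambda|^{-n})$, to a holomorphic map $\gamma_0$ with $\gamma_0'(0)=v$.

Write $\kappa=\epsilon\lambda^k$ with $\epsilon\in(0,1]$ and $k\ge1$. This is possible because $\lambda<-1$. The word $D_\kappa=A_\epsilon A^{k-1}$ fixes the origin and has Jacobian $\epsilon J^k$. It maps the point (9) to $\lambda^{-n}(\kappa\psi(y)v+O(\vartheta^n))$. Applying $A^n$ and using the bound on $D\Gamma_n$ gives (8). ∎

Amplification has provided arbitrary scalar gains. Frustration now provides a parabola.

**Lemma 4:** *For every $\epsilon_0>0$ there are a word $B$ fixing $z$, a complex ball $\Omega$ around $z$ with $F_B(\Omega)\subset\Omega_0$, and non-zero real numbers $\alpha,\alpha'$ with $5|\alpha|<\delta$, such that the maps*
$$\gamma(s)=\gamma_0(\alpha s),\qquad\chi(x)=\alpha'\psi(F_B(x))$$
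*satisfy $\gamma(s)\in\Omega$ and $|\chi(\gamma(s))-s(1-s)|\le\epsilon_0$ for $|s|\le5$.*

**Proof:** Use (7) to realize the zero of $\Phi$ from Lemma 2 by a word $u$. Let $H=\psi\circ F_u\circ\gamma_0$. Then $H(0)=0$ and $H'(0)=\Phi=0$.

For $1\le t<n$, let $a_{tj}$ be the derivative with respect to $s$ of the net input to neuron $j$ at time $t$. Let $b_{tj}$ be the derivative of the final value of $\psi$ with respect to the activation $x_j^{(t)}$. Both are evaluated at $s=0$. Then
$$\frac{\partial\Phi}{\partial(G_t)_{jj}}=b_{tj}a_{tj}.$$
Since $\tanh''=-2\tanh\cdot\tanh'$, the second-order chain rule gives
$$H''(0)=H_0-2\sum_{t<n}\sum_j b_{tj}\,a_{tj}^2\,(G_t)_{jj}\,x_j^{(t)}. \tag{10}$$
Here $H_0$ collects the terms containing second derivatives of $\gamma_0$, of $\psi$, and of the last step, whose output is $z$.

The numbers $H_0$, $a_{tj}$ and $b_{tj}$ depend on the intermediate activations only through the $G_t$. By Lemma 2, some product $b_{tj}a_{tj}$ is non-zero, and so is the corresponding term of (10). Reversing the sign of that one activation changes $H''(0)$ and leaves $H'(0)$ unchanged. We may therefore assume that $q=H''(0)/2\ne0$.

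Now vary this entry $(G_t)_{jj}$ slightly, so that $\Phi$ takes a small value $\eta\ne0$. The resulting word $B$ fixes $z$, and
$$\psi(F_B(\gamma_0(s)))=\eta s+qs^2+O(|\eta||s|^2+|s|^3).$$
The ball $\Omega$ can be chosen independently of small $\eta$. With $\alpha=-\eta/q$ and $\alpha'=-q/\eta^2$, we obtain $\chi(\gamma(s))=s(1-s)+O(|\eta|)$ on $|s|\le5$. ∎

Put $h=\chi\circ\gamma$. By (8), the word $BC^nD_{\alpha\alpha'\kappa}A^n$ approximates the map $x\mapsto\gamma(\kappa\chi(x))$. On the curve $\gamma$, this map acts as $s\mapsto\kappa h(s)$, which is close to the logistic map with parameter $\kappa$.

## 6 Creation of prescribed attractive periodic sets

We store state $j$ at a distance proportional to $\Lambda^{-j}$ from a common fixed point, where $\Lambda$ is large. One stage of a code word multiplies all small distances by $\Lambda$. The possible states thus reach the critical point of $h$ one at a time, state $j$ at stage $j$. There the error of the arriving state is squared, and the state is sent back towards the fixed point, to a depth selected by the input. A code word reads out the table of $\varphi$, one entry per stage.

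**Lemma 5:** *There is $\epsilon_0>0$ with the following property. Let $h$ be holomorphic near the disc $|s|\le5$ and real on the real axis, with $h(0)=0$ and $|h(s)-s(1-s)|\le\epsilon_0$ on that disc. Let $s_c$ be its critical point near $1/2$. Then there is $K_0$ such that, for some arbitrarily large values of $\Lambda$, there are a set $\mathcal K$ of at most eight non-zero real numbers and a constant $K$ for which the following holds.*

*Put $p_j=s_c\Lambda^{-j}$. For each $m$ and each map $\varphi$ of $\{1,\dots,m\}$ to itself, there are $\kappa_1,\dots,\kappa_R\in\mathcal K$, with $R\le Km^2$, such that every complex sequence*
$$s_t=\kappa_th(s_{t-1})+e_t,\qquad|e_t|\le2^{-Km},$$
*starting at $s_0=p_j(1+\xi)$, with $1\le j\le m$ and $|\xi|\le1/K_0$, stays in $|s|\le4$ and satisfies*
$$\left|\frac{s_R}{p_{\varphi(j)}}-1\right|\le K_0\left(|\xi|^2+\frac1\Lambda\right). \tag{11}$$

**Proof:** Write $f[s\to s']$ for the multiple $(s'/h(s))h$ of $h$. It fixes $0$ and sends $s$ to $s'$. Let $\zeta$ be the simple real zero of $h$ near $1$, and put $s_*=9/20$. We proceed in four steps.

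- **A map with two attractive fixed points.** Define
$$P=f[-3\to s_*]\circ f[s_*\to-3],\qquad X=h\circ f[s_*\to\zeta].$$
The map $P$ fixes $0$ and $s_*$. Denote its derivatives there by $\nu_0$ and $\nu_1$, and put $\theta=\nu_1/\nu_0$. For $h(s)=s(1-s)$ one finds $\nu_0=5/11$ and $\theta=7/10$. For small $\epsilon_0$ we therefore have $0<\nu_1<\nu_0<1$. The map $X$ sends both $0$ and $s_*$ to $0$, with non-zero derivative at both points.

  We use an elementary estimate. If $f(s)=\nu s(1+O(|s|))$, then multiplying the correction factors along an orbit and summing a geometric series gives
$$f^n(s)=\nu^ns\,\big(1+O(\max\{|s|,|\nu^ns|\})\big). \tag{12}$$
This holds uniformly in $n$ for $|\nu|\neq0,1$, as long as the maximum is small. The same product, formed at $s_*$, converges and gives
$$P^n(s)-s_*=\nu_1^n\,g(s)\,(1+O(\nu_1^n)) \tag{13}$$
near $s_*$, where $g$ is holomorphic, $g(s_*)=0$ and $g'(s_*)=1$.

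- **Rewriting one point.** Choose a real $y\ne s_*$ close to $s_*$, and put $Y=f[s_c\to y]$. Let $Z$ and $V$ be the multiples of $h$ with $Z'(0)=1/\nu_0$ and $V'(0)X'(0)Y'(0)=1$. Define
$$E_n=V\circ Z^n\circ X\circ P^n\circ Y.$$
Applying (12) to $P$ and $Z$, we get, for small $s$ and uniformly in $n$,
$$E_n(s)=s(1+O(|s|)). \tag{14}$$
Since $s_c$ is critical, $Y(s_c(1+\xi))=y+O(|\xi|^2)$. Apply (13), then the expansion of $X$ at $s_*$, then (12) for $Z$. For small $\xi$ and large $n$, this gives
$$E_n(s_c(1+\xi))=\beta\theta^n\big(1+O(|\xi|^2+\theta^n)\big),\qquad\beta=\frac{X'(s_*)g(y)}{X'(0)Y'(0)}. \tag{15}$$
As a function of $y$, the number $\beta$ is continuous and changes sign at $s_*$. It therefore takes all small positive values. Fix $y$ so that $\beta=s_c\theta^{n_1}$ for an integer $n_1\ge0$.

  With $y$ close enough to $s_*$, all intermediate values in (14) and (15) lie within $1/4$ of the set $\{0,s_c,s_*,-3,\zeta\}$. In particular, they lie in $|s|\le7/2$.

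- **One stage.** Take a large integer $r$, put $\Lambda=\theta^{-r}$, and let $f_\Lambda$ be the multiple of $h$ with derivative $\Lambda$ at $0$. Then $f_\Lambda(s)=\Lambda s(1+O(|s|))$, with a constant independent of $\Lambda$. For $k\ge1$, define
$$S_k=E_{rk-n_1}\circ f_\Lambda.$$
By (14) and (15), for small $\xi$,
$$S_k(p_j(1+\xi))=p_{j-1}(1+\xi)(1+O(p_{j-1})),\qquad j\ge2, \tag{16}$$
$$S_k(p_1(1+\xi))=p_k\big(1+O(|\xi|^2+1/\Lambda)\big). \tag{17}$$
The constants are independent of $j$, $k$ and $\Lambda$. Only eight multiples of $h$ have been used: two each in $P$ and $X$, together with $Y$, $Z$, $V$ and $f_\Lambda$. Their coefficients form $\mathcal K$.

- **The complete sequence.** Apply $S_{k_1},\dots,S_{k_m}$ in this order, where
$$k_t=\varphi(t)+m-t.$$
Since $k_t<2m$, each stage has $O(m)$ steps, and $R=O(m^2)$.

  A point starting near $p_j$ is near $p_1$ after $j-1$ stages. Stage $j$ moves it near $p_{k_j}$. Each of the remaining $m-j$ stages begins at an index of at least $\varphi(j)+1\geq2$ and lowers it by one. The final index is $\varphi(j)$.

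  The relative errors in (16) form a geometric series with sum $O(1/\Lambda)$, both before and after stage $j$. The point thus enters stage $j$ with relative error $O(|\xi|+1/\Lambda)$. By (17), its final relative error is $O(|\xi|^2+1/\Lambda)$.

  It remains to include the perturbations $e_t$. The eight maps have a common Lipschitz constant on $|s|\le4$. During one stage, the perturbed orbit therefore differs from the exact orbit with the same starting point by at most $2^{O(m)}2^{-Km}$. For large $K$ this is at most $p_{2m}/(m\Lambda)$. The orbit stays in $|s|\le4$, and the perturbations add relative errors totaling at most $1/\Lambda$. This proves (11). ∎

The next lemma returns to the network. Its assumptions are stated separately because it is used again in section 7.

**Lemma 6:** *Let $\gamma$ be a holomorphic map from a neighborhood of $|s|\le5$ to $\mathbb C^N$, with $\gamma(0)=z\in(-1,1)^N$. Let $\chi$ be holomorphic on an open set $\Omega\supset\gamma(\{|s|\le5\})$. Assume that both are real at real arguments and that $h=\chi\circ\gamma$ satisfies the assumptions of Lemma 5. Assume also that for each real $\kappa\ne0$ and each $n$ there is a word $u(\kappa,n)$ whose map is holomorphic and satisfies*
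$$|F_{u(\kappa,n)}(x)-\gamma(\kappa\chi(x))|\le2^{-n}\quad\text{on }\{x\in\Omega:|\kappa\chi(x)|<5\}. \tag{18}$$
*Then there are disjoint balls $U_1,U_2,\ldots$ in the open cube, a finite set $\mathcal K$ and an integer $K$ such that every map of $\{1,\dots,m\}$ to itself is represented on $U_1,\dots,U_m$ by a concatenation of at most $Km^2$ words $u(\kappa,Km)$ with $\kappa\in\mathcal K$. Inequality (1) survives an additional error of size $2^{-Km}$ after each of these words. The projections of the balls onto one coordinate axis are disjoint and monotonically ordered.*

**Proof:** Near $z$, define $\pi=h^{-1}\circ\chi$, using the local inverse of $h$ at $0$. Then $\pi(\gamma(s))=s$ for small $s$. Let $L\ge1$ be a Lipschitz constant both for $\pi$ on a ball around $z$ and for $\gamma$ on $|s|\le4$.

Choose a small $\omega\le1/(16K_0L^2)$, and apply Lemma 5 with a large $\Lambda\ge\omega^{-2}$. Let $U_j$ have center and radius
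$$q_j=\gamma(p_j),\qquad r_j=\frac{\omega p_j}{2L}.$$
All these balls are close to $z$. Since $h'(0)\ne0$, some coordinate $\gamma_i'(0)$ is non-zero. On $U_j$,
$$x_i-z_i=\gamma_i'(0)\,p_j\,(1+O(\omega+1/\Lambda)).$$
This proves the assertion about projections, and hence disjointness.

Given $\varphi$, take $\kappa_1,\dots,\kappa_R$ from Lemma 5. Put $u=u(\kappa_1,n)\cdots u(\kappa_R,n)$, where $n=Km$ and $K$ is large. Let $x_0$ lie in the *complex* ball of radius $2r_j$ around $q_j$. Let $x_t$ be the state after $t$ of these words, including any additional errors. Define
$$s_0=\pi(x_0),\qquad s_t=\kappa_t\chi(x_{t-1}).$$
Then $|s_0/p_j-1|\le\omega$ and $s_1=\kappa_1h(s_0)$.

If $x_{t-1}\in\Omega$ and $|s_t|\le4$, then $|x_t-\gamma(s_t)|\le2^{1-n}$ by (18). Hence $x_t\in\Omega$ and
$$s_{t+1}=\kappa_{t+1}h(s_t)+O(2^{-n}).$$
For large $K$, this error is within the tolerance of Lemma 5. Thus $|s_{t+1}|\le4$, and the induction continues. By (11),
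$$|x_R-q_{\varphi(j)}|\le2LK_0\omega^2p_{\varphi(j)}+2^{1-n}\le\frac{r_{\varphi(j)}}4+2^{1-n}\le\frac{r_{\varphi(j)}}2.$$
This proves (1). Without additional errors, $F_u$ is holomorphic and obeys this bound on the whole complex ball of radius $2r_j$. Cauchy's estimate on discs of radius $r_j$ centered in $U_j$ gives (2). ∎

We can now state the main result.

**Theorem 1:** *Let $W$ be strongly connected, frustrated and amplifying. There are a finite alphabet $\mathcal T\subset\mathbb R^N$, a constant $K$, and disjoint balls $U_1,U_2,\ldots\subset\mathcal X$ such that, for the network (4):*

- *for every $m$, every map of $\{1,\dots,m\}$ to itself is represented on $U_1,\dots,U_m$ by a word over $\mathcal T$ of length at most $Km^3$;*
- *inequality (1) still holds if the state is perturbed by at most $2^{-Km}$ after every time step;*
- *a fixed word of length two over $\mathcal T$ maps all of $\mathcal X$ into $U_1$;*
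- *for each $j$, a threshold on the activation of one neuron separates $U_1,\dots,U_j$ from the other balls.*

*In particular, the network is universal over $\mathcal T$.*

**Proof:** Take $\gamma$ and $\chi$ from Lemma 4, with $\epsilon_0$ from Lemma 5. By Lemma 3, condition (18) holds for
$$u(\kappa,n)=B\,C^{n'}D_{\alpha\alpha'\kappa}A^{n'},\qquad n'=O(n).$$
Apply Lemma 6. The set $\mathcal K$ is finite and independent of $m$, so finitely many letters occur altogether. Each code word consists of $O(m^2)$ words of length $O(m)$.

Each $F_T$ is $\|W\|$-Lipschitz on $\mathbb R^N$. Perturbations of size $2^{-K'm}$ at every step thus change the outcome of one such word by at most $2^{O(m)-K'm}$. For large $K'$, this is within the tolerance of Lemma 6.

Finally, a letter with sufficiently large positive entries maps $\mathcal X$ into an arbitrarily small neighborhood of $\mathbf 1=(1,\dots,1)$. The letter $\operatorname{artanh}q_1-W\mathbf 1$ maps this neighborhood into $U_1$. We add these two letters to $\mathcal T$. ∎

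If the accepting states of an automaton are numbered first, acceptance can be read from a single neuron. The initial state is set by the two-letter word followed by the code word of a constant map. Also, for any finite list of periods, with repetitions allowed, there is one word whose map has distinct attractive orbits of all those periods.

To describe the effect of the neural gain, define $\mu_*$ by
$$\frac1{\mu_*}=\sup\left\{|M_{ii}|^{1/n}:\ M\text{ a transfer matrix of }W\text{ of length }n,\ n\geq1,\ 1\le i\le N\right\}. \tag{19}$$

**Corollary 1:** *Let $W$ be strongly connected and frustrated. For $\mu\le\mu_*$, the network with weights $\mu W$ forgets, and can stably represent only definite automata. For $\mu>\mu_*$, it satisfies the conclusions of Theorem 1. Moreover,*
$$\rho(W)\le1/\mu_*\le\|W\|.$$

**Proof:** The matrix $\mu W$ is amplifying exactly when $\mu>\mu_*$, so Lemma 1 and Theorem 1 apply. The upper bound follows from $|M_{ii}|\le\|W\|^n$. If $\mu\rho(W)>1$, the powers of $\mu W$ are unbounded, and Lemma 1 shows that $\mu W$ is amplifying. This gives the lower bound. ∎

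For a symmetric matrix satisfying these assumptions, universality therefore begins exactly when the spectral radius exceeds one.

## 7 The role of the sign pattern

### 7.1 Networks without frustration

Let $W$ be fully connected and not frustrated, and put $W_+=(|w_{ij}|)$. Then
$$W=\pm SW_+S \tag{20}$$
for a diagonal matrix $S$ with entries $\pm1$. To see this, change the sign of $W$ if necessary so that $w_{11}>0$. All closed walks at neuron 1 then have positive weight. In particular, $w_{1j}w_{j1}>0$ and $w_{1j}w_{jk}w_{k1}>0$, so $S_{jj}=\operatorname{sign}w_{j1}$ works. Conversely, under (20) every closed walk of length $n$ has sign $(\pm1)^n$. Exactly $2^N$ fully connected sign patterns are therefore unfrustrated.

We use a theorem of Birkhoff (1957). On positive vectors, consider the projective distance
$$d(x,y)=\max_{i,j}\log\frac{x_iy_j}{x_jy_i}.$$
A matrix with positive entries maps the non-zero non-negative vectors into a set of finite diameter $\Delta$, and contracts $d$ by the factor $\tau=\tanh(\Delta/4)<1$. Let $\Delta$ and $\tau$ be these numbers for $W_+$. They do not depend on the gain.

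**Theorem 2:** *Let $W$ be fully connected and not frustrated. Suppose that $N=2$, or that $\tau\rho(W_+)<1$. Then, for every word $u$, every orbit of $F_u^2$ converges. In particular, no word represents a cycle of length three or more.*

**Proof:** Let $x_{t+1}=F_u^2(x_t)$ and $\xi_t=S(x_{t+1}-x_t)$. By the mean value theorem and (20), $\xi_{t+1}=M_t\xi_t$. Here $M_t$ is a product of $2|u|$ factors $GW_+$, each $G\in\mathcal G$ having positive diagonal entries.

If some $\xi_t$ is non-negative or non-positive, so are all later ones. The coordinates of $x_t$ are then eventually monotone, and converge. Assume therefore that every $\xi_t$ has coordinates of both signs.

- **Assume $N=2$.** The matrices $M_t$ have positive entries and non-negative determinants. Such a matrix cannot map a vector with signs $(+,-)$ to one with signs $(-,+)$, or conversely. The signs of $\xi_t$ are thus constant, and $x_t$ converges. This is the classical argument for planar monotone maps (de Mottoni & Schiaffino, 1981).

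- **Assume $\tau\rho(W_+)<1$.** Split $\xi_0=\xi^+-\xi^-$ into its positive and negative parts. Write $\xi_t=M\xi_0$, where $M$ has $n=2|u|t$ factors. Positive diagonal matrices preserve $d$, so
$$d(M\xi^+,M\xi^-)\le\Delta\tau^{n-1}.$$
The ratios $(M\xi^+)_i/(M\xi^-)_i$ lie on both sides of one. Hence
$$|\xi_t|\le\big(e^{\Delta\tau^{n-1}}-1\big)|M\xi^-|=O\big(\tau^{n-1}\rho(W_+)^n\big),$$
because $0\le M\le W_+^n$ entrywise. The increments are summable, and $x_t$ converges. ∎

Under (20), we have $|M_{ii}|\le(W_+^n)_{ii}\le\rho(W_+)^n$ and $\rho(W)=\rho(W_+)$, so $\mu_*=1/\rho(W_+)$. Theorem 2 thus excludes universality on a whole interval of gains above $\mu_*$. Together with Corollary 1, this gives:

**Corollary 2:** *A fully connected network is universal at every gain $\mu>\mu_*$ if and only if it is frustrated.*

### 7.2 Two-neuron networks

Let
$$W=\begin{pmatrix}a&b\\c&d\end{pmatrix},\qquad m_{ij}=\sup_{n\ge1}|(W^n)_{ij}|,$$
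where $m_{ij}$ may be infinite.

**Theorem 3:** *A two-neuron network with $abcd\neq0$ is universal over $\mathbb R^2$ if and only if both of the following hold:*

- *$bc<0$ or $ad<0$;*
- *$\max\{m_{11},\ m_{22},\ m_{12}m_{21}\}>1$.*

*In that case all conclusions of Theorem 1 hold.*

**Proof:** The matrix has the form (20) exactly when $ad>0$ and $bc>0$. The first condition is therefore frustration.

Loop gains are affine in each diagonal entry of each $G_t$. Their largest absolute value at a given length is thus attained with all $G_t\in\{0,I,P_1,P_2\}$. By (6), such a loop gain is either zero or a product of entries of powers of $W$, with equally many factors of types $(1,2)$ and $(2,1)$. If the second condition fails, its absolute value is at most one. Conversely, each of the three quantities in that condition is a supremum of absolute values of loop gains. The second condition is therefore amplification.

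The result follows from Lemma 1 and Theorems 1 and 2. ∎

For example, the second condition holds whenever one of $|a|$, $|d|$, $|bc|$ exceeds one. The excluded sign pattern, $ad>0$ and $bc>0$, is precisely the one for which Tiňo, Horne and Giles (2001, Theorem 4) obtained their most detailed partition of the state space.

Two cases show how little the usual stability indicators reveal. The network with $a=c=\mu$ and $b=d=-\mu$ has spectral radius zero, yet it is universal for every $\mu>1$. A symmetric network has no periods other than one and two under a constant input (Marcus & Westervelt, 1989), yet it is universal when $b=c\neq0$, $ad<0$ and $\rho(W)>1$.

We finish by showing that a single bit of input can suffice.

**Theorem 4:** *Let*
$$W=\begin{pmatrix}2&-1\\8&-4\end{pmatrix},\qquad T=(\operatorname{artanh}t,\ \operatorname{artanh}2t).$$
*For all but countably many $t$ in a neighborhood of $1/\sqrt7$, the network is universal over the alphabet $\{0,T\}$.*

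**Proof:** The next state depends on $(x,y)$ only through $\xi=2x-y$. The two letters act on $\xi$ by
$$f_0(\xi)=2\tanh\xi-\tanh4\xi,\qquad f_1(\xi)=2\tanh(\xi+T_1)-\tanh(4\xi+T_2).$$
Both maps fix $0$, and
$$f_0'(0)=-2,\qquad\eta:=f_1'(0)=14t^2-2,\qquad q:=\tfrac12f_1''(0)=t(30-126t^2).$$
As $t\to1/\sqrt7$, we have $\eta\to0$ and $q\to12/\sqrt7$. Take $\eta\ne0$ small, with $\log|\eta|/\log2$ irrational, and put $\alpha=-\eta/q$.

As in Lemma 3, the limit $\gamma_0(s)=\lim_k f_0^k((-2)^{-k}s)=s+O(s^2)$ exists near $0$, and $f_0(\gamma_0(s))=\gamma_0(-2s)$.

For $|\xi|<6|\alpha|$, we have $f_1(\xi)=\eta\xi(1+q\xi/\eta+O(|\eta|))$. The subsequent iterates satisfy $|f_1^n(\xi)|\le K\eta^2(2|\eta|)^{n-1}$. Their correction factors $1+O(|f_1^n(\xi)/\eta|)$, $n\geq1$, therefore have a convergent product $1+O(|\eta|)$. Uniformly on this disc,
$$\psi(\xi):=\lim_n\eta^{-n}f_1^n(\xi)=\xi\big(1+q\xi/\eta+O(|\eta|)\big).$$
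Define $\Omega=\{|2x-y|<6|\alpha|\}$ and
$$\chi(x,y)=\frac{\psi(2x-y)}{\alpha},\qquad\gamma(s)=\Big(\tanh\gamma_0\big(-\tfrac{\alpha s}2\big),\ \tanh\big(4\gamma_0\big(-\tfrac{\alpha s}2\big)\big)\Big).$$
The value of $\xi$ at $\gamma(s)$ is $\gamma_0(\alpha s)$. Hence $\chi(\gamma(s))=s(1-s)+O(|\eta|)$ on $|s|\le5$.

By the irrationality assumption, every real $\kappa\ne0$ is a limit of numbers $(-2)^k\eta^n$ with $k,n\to\infty$. We take $n$ even and use the parity of $k$ to set the sign. Along such a sequence, the value of $\xi$ after the word $T^n0^{k-1}$ tends to $\gamma_0(-\alpha\kappa\chi/2)$. The state after $T^n0^k$ therefore tends to $\gamma(\kappa\chi)$, uniformly on the part of $\Omega$ where $|\kappa\chi|<5$. This is (18), and Lemma 6 applies. ∎

Theorem 4 does not include a bound on the length of the code words.

## 8 Relation to other constructions

Controlled differential equations can steer arbitrarily many points with finitely many vector fields (Cuchiero, Larsson & Teichmann, 2020), and a suitably chosen finite family of flow maps yields universal approximation by composition (Cai, 2024). These results use flows that can be reversed and made close to the identity. The maps (4) offer neither possibility, and for singular $W$ they are not even injective. Bournez, Cohen and Wurm (2026) obtain Turing completeness by iterating a specially constructed ReLU network of width four. Theorem 1 concerns the weaker model of finite automata, but it applies to given weights and yields attractive representations.

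The quadratic rescaling in Lemma 4, and the use of a critical point to offset a long expansion, come from the theory of homoclinic tangencies (Newhouse, 1974; Palis & Takens, 1993). The additional ingredient here is Lemma 5, which uses a fixed finite set of maps to prescribe all transitions among arbitrarily many attractive states.

It has often been proposed that recurrent networks gain computational power near the boundary of stability (Bertschinger & Natschläger, 2004). Corollary 1 gives one exact statement of this kind. It measures what suitably chosen inputs can achieve, and makes no claim about performance under random inputs.

## 9 Conclusion

We have determined when a strongly connected frustrated sigmoid network, with an input to every neuron, can stably represent all finite automata by input words. Up to a critical gain it forgets its initial state. At every larger gain, a finite alphabet suffices to program all automata on one fixed sequence of balls. Among fully connected networks, frustration is exactly the condition for this abrupt transition, and for two neurons the universal networks are characterized explicitly.

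The fixed size of the network is paid for in time and precision. Our code words have length $O(m^3)$ and tolerate noise of size $2^{-O(m)}$. Some growth in length is unavoidable: the $m^m$ maps of an $m$-element set need distinct words, so over a fixed alphabet some of them have length at least a constant times $m\log m$.

We have not determined the optimal length or noise tolerance. Two other cases also remain open here: unfrustrated networks with at least three neurons beyond the range of Theorem 2, and networks whose inputs are confined to a prescribed subspace.
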